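# A Short Proof of the Gaussian Variance Formulas for Componentwise Dispersion Estimators

Claude

*Autonomous unpublished manuscript*

Ma and Genton (2001) found that, at a bivariate Gaussian distribution, the covariance and correlation estimators built from a scale functional have asymptotic variances proportional to that of the scale functional. We derive both of their formulas from one exact identity, without quoting a bivariate influence function or transforming an integral. When the marginal scales are known, the proof covers every Fisher consistent scale functional with a centered, square integrable influence function. When they are estimated, it uses a continuity condition. This condition holds for $Q_n$, the standard deviation and the median absolute deviation, and it cannot simply be omitted. The same identity gives asymptotic normality when the scale estimator is asymptotically linear and uniformly Lipschitz, as $Q_n$ is.

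*AMS subject classifications:* 62H12; 62G35.

*Key words and phrases:* asymptotic variance; componentwise; influence function; scale estimator.

## 1. INTRODUCTION

Robust covariance and correlation matrices are often assembled one entry at a time. Each pair of variables is standardized, and a robust scale of their sum is compared with the same scale of their difference. The main theoretical result of Ma and Genton (2001), their Proposition 1, gives the asymptotic variances of the resulting estimators at Gaussian distributions. They state it for the scale estimator $Q_n$ and add that it extends to other scale functionals.

Their proof starts from an influence function taken from an earlier article and evaluates two double integrals. The effect of estimating the marginal scales is handled by an informal argument.

In this paper, we use scale equivariance before differentiating. Every linear projection of a Gaussian law contaminated at one point is again such a law, even when the projection depends on the contamination. Moreover, a symmetric choice of coefficients makes the standardization error enter the Gaussian variances only through its square. These two facts reduce the problem to the variance of a linear combination of two independent variables.

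Section 2 reviews earlier work, and Section 3 defines the estimators. The results are stated in Section 4 and compared with earlier arguments in Section 5. Section 6 concludes, and Section 7 contains the proofs. The main result is proved in Section 7.1, and its hypotheses are checked in Section 7.2.

Throughout, $\Phi$ and $\phi$ are the standard Gaussian distribution and density, and $\delta_z$ is the point mass at $z$. The model $\mathbf\Phi$ for $(X,Y)$ is the centered Gaussian law with variances $\sigma_X^2,\sigma_Y^2>0$, covariance $\gamma$ and correlation $\rho$. The influence function of a functional $T$ at $F$ is
$$
IF(x;T,F)=\lim_{\varepsilon\downarrow0}\frac{T((1-\varepsilon)F+\varepsilon\delta_x)-T(F)}{\varepsilon}.
$$
As in Ma and Genton (2001), the asymptotic variance is $V(T,F)=\int IF^2\,dF$.

## 2. COMPONENTWISE DISPERSION ESTIMATORS

The construction from sums and differences goes back to Gnanadesikan and Kettenring (1972). Genton and Ma (1999) related its influence function to that of the scale functional. Ma and Genton (2001) combined it with the estimator $Q_n$ of Rousseeuw and Croux (1993). Shevlyakov and Vilchevski (2002) studied the correlation estimator built from M-estimators of scale.

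Lévy-Leduc *et al.* (2011) proved a central limit theorem for the $Q_n$ autocovariance of a stationary Gaussian process, using the functional delta method. Their expansion has the form (8) below. In their setting the margins are equal, so no standardization is estimated. For other correlation estimators, Dürre and Vogel (2016) and Archakov (2026) showed that estimating the marginal scales leaves the limit law unchanged.

## 3. THE ESTIMATORS AND THE ASSUMPTIONS

### 3.1. *Definitions*

A *scale functional* $S$ assigns a nonnegative number $S(Z)$ to the law of $Z$, with $S(cZ)=|c|S(Z)$ and $S(\Phi)=1$. For any law of $(X,Y)$, put
$$
T_\pm=\frac{\alpha\beta}{4}\,S^2\!\left(\frac X\alpha\pm\frac Y\beta\right),\qquad
\gamma_S=T_+-T_-,\qquad
\rho_S=\frac{T_+-T_-}{T_++T_-}. \tag{1}
$$
The scales are *known* if $(\alpha,\beta)=(\sigma_X,\sigma_Y)$, and *estimated* if $(\alpha,\beta)=(S(X),S(Y))$. Replacing $S$ by a scale estimator $S_n$ and $(X,Y)$ by a sample gives $\hat\gamma_S$ and $\hat\rho_S$. These are the off-diagonal entries of the estimated dispersion matrices.

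Ma and Genton use estimated scales and
$$
Q_n(\mathbf z)=d\,\{|z_i-z_j|:\ i<j\}_{(k)},\qquad d=\frac1{\sqrt2\,\Phi^{-1}(5/8)},
$$
where the rank $k$ satisfies $k/\binom n2=1/4+O(1/n)$. The corresponding functional $Q(Z)$ is $d$ times the lower quartile of $|Z-Z'|$, where $Z'$ is an independent copy of $Z$.

### 3.2. *Assumptions on the Scale Functional*

Write $s(\varepsilon,z)=S((1-\varepsilon)\Phi+\varepsilon\delta_z)$. We use two univariate conditions.

**(A)** The influence function $\psi(z)=IF(z;S,\Phi)$ exists for almost every $z$, with $\int\psi\,d\Phi=0$ and $V(S,\Phi)=\int\psi^2d\Phi<\infty$.

**(B)** For almost every $z$, $(s(\varepsilon,z')-1)/\varepsilon\to\psi(z)$ as $\varepsilon\downarrow0$ and $z'\to z$.

Condition (A) is implicit in the computation of Ma and Genton. Condition (B) is needed only for estimated scales, and Section 7.5 shows that the result can fail without it.

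## 4. PROPERTIES OF THE ESTIMATORS

### 4.1. *Asymptotic Variance*

**PROPOSITION 1.** *Let $S$ satisfy* (A), *and also* (B) *if the scales are estimated. Then*
$$
V(\gamma_S,\mathbf\Phi)=2V(S,\Phi)\,(\sigma_X^2\sigma_Y^2+\gamma^2),\qquad
V(\rho_S,\mathbf\Phi)=2V(S,\Phi)\,(1-\rho^2)^2. \tag{2}
$$
*Both conditions hold for $Q$, for the standard deviation, and for the normalized median absolute deviation (MAD).*

For the standard deviation, $2V(S,\Phi)=1$. For $Q$, Eq. (11) below gives numerically $2V(Q,\Phi)\approx1.218$. The value 1.215 printed by Ma and Genton is slightly too small, which does not affect their formulas in terms of $V(Q,\Phi)$.

### 4.2. *Asymptotic Normality*

Ma and Genton assert asymptotic normality under unspecified regularity conditions. The next result supplies such conditions. It is not used in the proof of Proposition 1.

Let $S_n:\mathbb R^n\to[0,\infty)$ satisfy $S_n(c\mathbf z)=|c|S_n(\mathbf z)$, and let $\psi$ be as in (A).

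**(C)** For a standard Gaussian sample $\mathbf z$, $\sqrt n\,(S_n(\mathbf z)-1)=n^{-1/2}\sum_i\psi(z_i)+o_P(1)$.

**(D)** $S_n$ is $L$-Lipschitz for the Euclidean norm, with $L$ independent of $n$.

**PROPOSITION 2.** *Let $S_n$ satisfy* (C), *and also* (D) *if the scales are estimated. For independent observations from $\mathbf\Phi$, both $\sqrt n(\hat\gamma_S-\gamma)$ and $\sqrt n(\hat\rho_S-\rho)$ converge in law to centered Gaussian variables with the variances in* (2). *Both conditions hold for $Q_n$.*

### 4.3. *Fisher Information and Efficiency*

The remaining formulas of Ma and Genton follow quickly. As in their paper, the information is computed with $\sigma_X,\sigma_Y$ held fixed, and efficiency means $1/(IV)$.

**PROPOSITION 3.** *For $|\rho|<1$,*
$$
I(\rho,\mathbf\Phi)=\frac{1+\rho^2}{(1-\rho^2)^2},\qquad
I(\gamma,\mathbf\Phi)=\frac{\sigma_X^2\sigma_Y^2+\gamma^2}{(\sigma_X^2\sigma_Y^2-\gamma^2)^2}.
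$$
*Hence, under the assumptions of Proposition 1 and with $V(S,\Phi)>0$,*
$$
\mathrm{Eff}(\gamma_S,\mathbf\Phi)=\frac{(1-\rho^2)^2}{2V(S,\Phi)(1+\rho^2)^2},\qquad
\mathrm{Eff}(\rho_S,\mathbf\Phi)=\frac1{2V(S,\Phi)(1+\rho^2)}.
$$

## 5. COMPARISONS

The simplest earlier proof of (2) that we know is that of Ma and Genton (2001). It has four steps:

1. Import the influence function of $\gamma_S$ from Genton and Ma (1999).
2. Argue informally that estimating $\alpha$ and $\beta$ adds no term.
3. Derive the influence function of $\rho_S$.
4. Evaluate a double integral for each estimator, using a change of variables and the scaling rule for influence functions.

Their last step rests on the independence of the standardized sum and difference, and we keep that idea. The rest is replaced by the identity (3) and its first-order expansion, which treats both estimators at once and cites no earlier result on them.

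The identity also settles step 2. The informal argument is that any fixed $\alpha,\beta$ yield a consistent estimator. This is true for the covariance but not for the correlation. With unit variances and fixed $\alpha,\beta$, the functional $\rho_S$ takes the value $2\rho/(\alpha/\beta+\beta/\alpha)$ at $\mathbf\Phi$. The bias is harmless because it is of second order in $\alpha/\beta-1$, as (3) displays directly.

The supplementary Proposition 2 borrows two known devices. One is the Gaussian rotation of Maurey and Pisier (Pisier, 1986). The other is the quantile argument of Ghosh (1971).

## 6. CONCLUSION

At the Gaussian model, and under the stated conditions, the first-order error of each dispersion estimator is a fixed linear combination of two independent univariate scale errors. The coefficients are $(1+\rho,\,-(1-\rho))$ for the standardized covariance and $(1-\rho^2,\,-(1-\rho^2))$ for the correlation. The proportionality constants of Ma and Genton are the sums of their squares.

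## 7. PROOFS

Multiplying $X$ and $Y$ by positive constants multiplies $\gamma_S$ by their product and leaves $\rho_S$ unchanged. We therefore take $\sigma_X=\sigma_Y=1$, so that $\gamma=\rho$.

If $\rho=\pm1$, then $Y=\pm X$ on the support of $\mathbf\Phi$. There $\gamma_S=\pm S^2(X)$ and $\rho_S=\pm1$, so the variance formulas and limit laws are immediate. From now on, $|\rho|<1$.

### 7.1. *Proof of Proposition* 1

Put $\lambda=\sqrt{\beta/\alpha}$, so that $T_\pm=\frac14S^2(\lambda X\pm Y/\lambda)$. Under $\mathbf\Phi$, and for fixed $\lambda$, the linear form $\lambda X\pm Y/\lambda$ has variance $2(1\pm\rho)+(\lambda-1/\lambda)^2$. Let $Z_\pm^\lambda$ be this form divided by the square root of that number. By equivariance, for every law of $(X,Y)$,
$$
T_\pm=\left[\frac{1\pm\rho}{2}+\frac{(\lambda-1/\lambda)^2}{4}\right]S^2(Z_\pm^\lambda). \tag{3}
$$
At $\lambda=1$, the forms
$$
Z_\pm=\frac{X\pm Y}{\sqrt{2(1\pm\rho)}} \tag{4}
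$$
are uncorrelated under $\mathbf\Phi$, hence independent standard Gaussian variables.

Now let $(X,Y)$ have law $(1-\varepsilon)\mathbf\Phi+\varepsilon\delta_{(u,v)}$. Any linear form $Z$ that is standard Gaussian under $\mathbf\Phi$ then has law $(1-\varepsilon)\Phi+\varepsilon\delta_{Z(u,v)}$, so
$$
S(Z)=s(\varepsilon,Z(u,v)). \tag{5}
$$
Fix $(u,v)$ outside a null set, and write $\psi_\pm=\psi(Z_\pm(u,v))$. For estimated scales, (5) applied to $X$ and $Y$ gives $\lambda=1+O(\varepsilon)$. Applied to $Z_\pm^\lambda$, together with (B), it then gives
$$
S(Z_\pm^\lambda)=1+\varepsilon\psi_\pm+o(\varepsilon). \tag{6}
$$
For known scales, $\lambda=1$ and (6) is the definition of $\psi$. In both cases $(\lambda-1/\lambda)^2=O(\varepsilon^2)$, so (3) becomes
$$
T_\pm=(1\pm\rho)\left(\tfrac12+\varepsilon\psi_\pm\right)+o(\varepsilon). \tag{7}
$$
Substituting in (1),
$$
\gamma_S=\rho+\varepsilon\,[(1+\rho)\psi_+-(1-\rho)\psi_-]+o(\varepsilon), \tag{8}
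$$
$$
\rho_S=\rho+\varepsilon\,(1-\rho^2)(\psi_+-\psi_-)+o(\varepsilon). \tag{9}
$$
When $(u,v)\sim\mathbf\Phi$, the variables $\psi_+$ and $\psi_-$ are independent and centered, each with variance $V(S,\Phi)$. The coefficients of $\varepsilon$ in (8) and (9) therefore have mean squares $2(1+\rho^2)V(S,\Phi)$ and $2(1-\rho^2)^2V(S,\Phi)$. This is (2). ∎

### 7.2. *Verification of* (A) *and* (B)

*The functional $Q$.* Put $K(r)=2\Phi(r/\sqrt2)-1$, $h_r(z)=\Phi(z+r)-\Phi(z-r)$ and $q=1/d$. Then $\int h_q\,d\Phi=K(q)=1/4$. For $\varepsilon<1/2$, we have $s(\varepsilon,z)=r/q$, where $r$ is the unique positive root of
$$
(1-\varepsilon)^2K(r)+2\varepsilon(1-\varepsilon)h_r(z)+\varepsilon^2=\tfrac14 .
$$
Since $K'(q)>0$, the implicit function theorem shows that $s$ is smooth near each point $(0,z)$. As $s(0,\cdot)=1$, this gives (B), with
$$
\psi(z)=\frac{2\,(1/4-h_q(z))}{qK'(q)}. \tag{10}
$$
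This function is bounded and centered, so (A) holds.

To evaluate the variance, let $a=\Phi^{-1}(5/8)$, and let $W_1,W_2$ be jointly Gaussian standard variables with correlation $1/2$. Then (10) yields
$$
V(Q,\Phi)=\frac{P(|W_1|\le a,\ |W_2|\le a)-1/16}{a^2\phi(a)^2}\approx\frac{0.0088894}{0.014599}\approx0.6089. \tag{11}
$$

*The standard deviation.* Here $s^2=(1-\varepsilon)(1+\varepsilon z^2)$. Both conditions hold, with $\psi(z)=(z^2-1)/2$.

*The MAD.* Let $b=\Phi^{-1}(3/4)$. The classical influence function $\operatorname{sign}(|z|-b)/(4b\phi(b))$ satisfies (A) (Rousseeuw and Croux, 1993). Suppose $z\notin\{0,\pm b\}$ and $(\varepsilon,z')$ is near $(0,z)$. Then $z'$ and $z$ lie on the same side of the median and of each endpoint of the interval defining the MAD. Thus $s(\varepsilon,z')=s(\varepsilon,z)$, and (B) follows. ∎

### 7.3. *Proof of Proposition* 2

Only (6) needs a sample counterpart.

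**LEMMA 1.** *Assume* (C) *and* (D). *Let $\mathbf z,\mathbf w$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $\mathbf z^\theta=\mathbf z\cos\theta+\mathbf w\sin\theta$. For every $M>0$,*
$$
\sup_{|\theta|\le M/\sqrt n}|S_n(\mathbf z^\theta)-S_n(\mathbf z)|=o_P(n^{-1/2}).
$$

*Proof.* Put $\theta=t/\sqrt n$ and $g(t)=\sqrt n\,[S_n(\mathbf z^\theta)-S_n(\mathbf z)]$. For fixed $t$, the vector $\mathbf z^\theta$ is standard Gaussian, so (C) gives
$$
g(t)=n^{-1/2}\sum_i[\psi(z_i^\theta)-\psi(z_i)]+o_P(1).
$$
The first term is centered, with variance $E[\psi(z_1^\theta)-\psi(z_1)]^2$. This tends to zero for bounded continuous $\psi$, and by density for every $\psi\in L^2(\Phi)$. Hence $g(t)=o_P(1)$.

By (D), $g$ is absolutely continuous and $S_n$ is differentiable almost everywhere. By Fubini's theorem, almost surely $g'(t)=\nabla S_n(\mathbf z^\theta)\cdot\mathbf z^{\theta+\pi/2}$ for almost every $t$. The vector $\mathbf z^{\theta+\pi/2}$ is standard Gaussian and independent of $\mathbf z^\theta$, so $E\,g'(t)^2\le L^2$. For $\eta>0$, the Cauchy–Schwarz inequality gives
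$$
\sup_{|t|\le M}|g(t)|\le\max_{t\in\eta\mathbb Z,\ |t|\le M}|g(t)|+\left(\eta\int_{-M}^Mg'(t)^2dt\right)^{1/2}.
$$
The maximum is over a fixed finite set, so it is $o_P(1)$. The last term has mean square at most $2ML^2\eta$, and $\eta$ is arbitrary. ∎

For estimated scales, (C) gives $\lambda=1+O_P(n^{-1/2})$. Each $Z_\pm^\lambda$ is a combination of $Z_+$ and $Z_-$ whose coefficient vector has unit length and is smooth in $\lambda$. Thus
$$
Z_\pm^\lambda=Z_\pm\cos\theta_\pm+Z_\mp\sin\theta_\pm,\qquad \theta_\pm=O_P(n^{-1/2}).
$$
Lemma 1 and (C) now give (6), with $\varepsilon=n^{-1/2}$, with $o_P$ in place of $o$, and with
$$
\psi_\pm=n^{-1/2}\sum_i\psi(Z_\pm(x_i,y_i)).
$$
For known scales, (C) alone gives this. Equations (7)–(9) follow from (3) as before. The variables $\psi_\pm$ are independent and converge in law to $N(0,V(S,\Phi))$, which proves the limit laws.

It remains to check the conditions for $Q_n$. Each $|z_i-z_j|$ is $\sqrt2$-Lipschitz, and so is any order statistic of these functions. Hence (D) holds with $L=\sqrt2\,d$.

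Condition (C) is known (see Lévy-Leduc *et al.*, 2011, Lemma 1), and we include a proof. We use two facts from Hoeffding (1948) about a U-statistic with a square integrable symmetric kernel $f$ of order two. Its variance is at most $2Ef^2/n$. For fixed $f$, it equals $Ef+\frac2n\sum_i(f_1(z_i)-Ef)+O_P(1/n)$, where $f_1(z)=Ef(z,z_1)$.

Let $U(r)$ be the proportion of pairs with $|z_i-z_j|\le r$. Put $\xi_n=n^{-1/2}\sum_i\psi(z_i)$ and $\zeta_n=\sqrt n(Q_n-1)$. The second fact and (10) give
$$
\sqrt n\,(U(q)-1/4)=-qK'(q)\xi_n+o_P(1).
$$
Fix $x$ and let $r=q(1+x/\sqrt n)$. Then $U(r)-U(q)$ has mean $qK'(q)x/\sqrt n+O(1/n)$ and, by the first fact, variance $O(n^{-3/2})$. Therefore
$$
\sqrt n\left(U(r)-k\Big/\binom n2\right)=qK'(q)(x-\xi_n)+o_P(1).
$$
The left side is nonnegative exactly when $\zeta_n\le x$. So, for every $\eta>0$, the events $\{\zeta_n\le x,\ \xi_n\ge x+\eta\}$ and $\{\zeta_n>x,\ \xi_n\le x-\eta\}$ have probabilities tending to zero. Since $\xi_n$ is tight, applying this to finitely many $x\in\eta\mathbb Z$ gives $P(|\zeta_n-\xi_n|>2\eta)\to0$. This is (C). ∎

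### 7.4. *Proof of Proposition* 3

The change of variables to $(X\pm Y)/\sqrt2$ does not involve $\rho$, and it produces independent $N(0,1\pm\rho)$ variables. An observation from $N(0,\tau)$ carries information $1/(2\tau^2)$ about $\tau$. Adding the two contributions,
$$
I(\rho,\mathbf\Phi)=\frac1{2(1+\rho)^2}+\frac1{2(1-\rho)^2}=\frac{1+\rho^2}{(1-\rho^2)^2}.
$$
In the original units, $I(\gamma,\mathbf\Phi)=I(\rho,\mathbf\Phi)/(\sigma_X^2\sigma_Y^2)$. The efficiencies follow from (2). ∎

### 7.5. *Condition* (B) *Cannot Be Omitted*

Let $S$ be the standard deviation, with one modification. Suppose $Z\sim(1-\varepsilon)\Phi+\varepsilon\delta_z$, where $0<\varepsilon<1$ and $z$ is rational with reduced denominator greater than $1/\varepsilon$. At the laws of $cZ+m$, $c\ne0$, multiply the standard deviation by $1+\varepsilon$. Such a law determines $\varepsilon$ and $|z|$, so $S$ is a well-defined scale functional. For fixed $z$ the modification disappears when $\varepsilon$ is small, so (A) holds.

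Use estimated scales, let $\rho\ne0$, and take irrational $u,v$ with $u^2\ne v^2$. Then $\lambda^4=(1+\varepsilon v^2)/(1+\varepsilon u^2)$. Both functions $\varepsilon\mapsto Z_\pm^\lambda(u,v)$ are smooth, with nonzero derivative at $0$.

Consequently, along one sequence $\varepsilon\downarrow0$ both values are irrational. Along another, $Z_+^\lambda(u,v)$ is rational with denominator greater than $1/\varepsilon$. By (3), the modification leaves the difference quotient of $\gamma_S$ unchanged on the first sequence. On the second it shifts the quotient by $1+\rho+o(1)$ or $2\rho+o(1)$. Hence the influence function of $\gamma_S$ fails to exist at almost every $(u,v)$. ∎
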